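# A Short Existence Proof for the Diffusion Process on Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral theory of directed hypergraphs rests on a non-linear diffusion process. Chan, Tang, Wu and Zhang showed that this process exists, even with stationary vertices, by determining its derivatives one at a time through densest subset problems. Later proofs for hypergraph diffusions invoke the theory of maximal monotone operators.

We give a short proof from first principles. A single implicit step of length $\lambda$ is a quadratic program, and Cramer's rule expands its solution as a power series in $\lambda$. Replacing $\lambda^k$ by $t^k/k!$, a device from the theory of linear complementarity systems, turns this series into an exact trajectory for small $t$. We obtain existence and uniqueness for all time, together with right derivatives of all orders. We also prove both applications of the process: the Cheeger inequality for directed hyperedge expansion, and convergence in quadratic optimization with stationary vertices.

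## 1 Introduction

Cheeger's inequality [AM85, Alo86] estimates the edge expansion of a graph by the second eigenvalue of its Laplacian. In its versions for hypergraphs [Lou15, CLTZ16] and directed graphs [Yos16], the Laplacian is replaced by the generator of a non-linear diffusion. For hypergraphs this generator is discontinuous, so the existence of the diffusion needs proof. Chan, Tang, Wu and Zhang [CTWZ17] supplied one in a model that includes all these cases. The purpose of this paper is to give a simpler proof of their theorem.

**Directed Hypergraphs.** Let $H=(V,E,w)$ be a finite directed hypergraph [GLPN93]. An edge $e$ has a weight $w_e\ge0$, a non-empty tail $\mathsf T_e\subseteq V$ and a non-empty head $\mathsf H_e\subseteq V$, which may overlap. The vertices are split into a set $T$ of *stationary* vertices and a set $N$ of *non-stationary* ones. Each $u\in N$ has a weight $\omega_u>0$.

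For a *density vector* $f\in\mathbb R^V$, put
$$\Delta_e(f):=\max_{u\in\mathsf T_e}f_u-\min_{v\in\mathsf H_e}f_v,\qquad \mathsf Q(f):=\frac12\sum_{e\in E}w_e\big([\Delta_e(f)]^+\big)^2,$$
where $[x]^+=\max\{x,0\}$. For vectors in $\mathbb R^V$ or $\mathbb R^N$, write $\langle f,g\rangle_\omega:=\sum_{u\in N}\omega_uf_ug_u$ and $\|f\|_\omega^2:=\langle f,f\rangle_\omega$.

In the diffusion, each edge $e$ moves measure at rate $w_e[\Delta_e(f)]^+$ from the densest vertices of its tail to the least dense vertices of its head. The rules do not say how tied vertices share this rate, and that is the source of the difficulty. A curve that follows the rules at every time is called a *trajectory* (Definition 2.2).

**Directed Hyperedge Expansion.** When discussing expansion, we take $V=N$, $|V|\ge2$ and $\omega_u=\sum_{e:\,u\in\mathsf T_e\cup\mathsf H_e}w_e$. Let $\partial^+(S)$ consist of the edges whose tail meets $S$ and whose head meets $V\setminus S$, and let $\partial^-(S):=\partial^+(V\setminus S)$. Define
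$$\phi_H:=\min_{0<\omega(S)\le\omega(V)/2}\frac{\min\{w(\partial^+(S)),\,w(\partial^-(S))\}}{\omega(S)},\qquad \gamma_2:=\min_{0\ne f\perp_\omega\vec1}\frac{2\mathsf Q(f)}{\|f\|_\omega^2}.$$

### 1.1 Our Contributions and Techniques

Our contribution is an elementary proof of the following theorem.

**Theorem 1.1 (Existence of Diffusion Process (Section 3)).** *For any $H$, $N$ and $\omega$, the following hold.*

1. *Every vector in $\mathbb R^V$ is the starting point of exactly one trajectory on $[0,\infty)$. Every shorter trajectory from that vector is a restriction of this one.*
2. *There is exactly one operator $\mathsf L_\omega:\mathbb R^V\to\mathbb R^N$ such that, from every starting point, some trajectory solves $\frac{df_N}{dt}=-\mathsf L_\omega f$. Every trajectory solves this equation.*
3. *For each time $t_0$, a trajectory is given by a convergent power series on some interval $[t_0,t_0+\epsilon)$. Its right derivatives of all orders at $t_0$ exist and depend only on $f(t_0)$.*

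Parts 1 and 2 are the main theorem of [CTWZ17] (Theorems 1.1 and 3.1 there). Part 3 recovers their finding that the rules determine all higher derivatives.

**Existing Approaches.** The proof in [CTWZ17] is an induction on the order of the derivative. Each level solves lexicographic densest and least densest subset problems, refines an ordered partition of $V$, and reclassifies the edges. Classes containing a stationary vertex are treated separately.

The shortest later route that we know is due to Ikeda, Miyauchi, Takai and Yoshida [IMTY18]; see also [IU21, FIU22, ACD+23]. One checks that the set-valued hypergraph Laplacian is maximal monotone and quotes the general existence theorem for such operators [Kōm67, Bré73]. The work then lies in the quoted theorem. Its proof constructs approximate solutions, proves that they converge, shows that the limit satisfies the equation almost everywhere, and finally obtains a right derivative at every time. The finite-dimensional proof by Euler polygons [AC84] has the same stages. Neither gives higher derivatives, for which [IMTY18] relies on [CTWZ17].

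The proof below writes down an exact local solution. It needs no induction on derivatives, no limit of approximate trajectories, no measure theory and no subdifferential calculus. Stationary vertices are just zeros in a diagonal matrix. We assume only linear algebra and elementary analysis.

**Proof Intuition.** In terms of flows, the rules say that certain linear expressions are non-negative and that some of them vanish. We first satisfy these conditions for one implicit Euler step of length $\lambda$. Along a sequence $\lambda\to0$, the solution is a power series $\sum_kc_k\lambda^k$.

Now pass to $\sum_kc_kt^k/k!$. This converts multiplication by $\lambda$ into integration, so the implicit step becomes the differential equation. It also preserves the sign of the first non-zero coefficient of every linear expression, so the rules still hold for small $t$.

**Applications.** With Theorem 1.1 in hand, the other two theorems of [CTWZ17] follow by short standard arguments.

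**Theorem 1.2 (Cheeger Inequality (Section 5)).** *In the setting of expansion, every minimizer $f$ in the definition of $\gamma_2$ satisfies $\mathsf L_\omega f=\gamma_2f$. Moreover,*
$$\frac{\gamma_2}{2}\le\phi_H\le\sqrt{2\gamma_2}.$$

This implies the upper bound $2\sqrt{\gamma_2}$ stated in [CTWZ17].

**Theorem 1.3 (Subgradient and Convergence (Section 6)).** *Let $\omega_u=1$ for $u\in N$, fix $f_T$, and regard $\mathsf Q$ as a function of $f_N$. Then $\mathsf L_\omega f$ is a subgradient of $\mathsf Q$ at $f_N$. Along a trajectory, $\mathsf Q$ is non-increasing and tends to its minimum.*

### 1.2 Related Work

*Complementarity Systems.* The central device is borrowed from Heemels, Schumacher and Weiland [HSW99]. They relate parametrized linear complementarity problems to complementarity problems over rational functions, and relate the latter to local trajectories through the Laplace transform. Our substitution $\lambda^k\mapsto t^k/k!$ is the inverse Laplace transform, written on coefficients. Global solutions of passive complementarity systems are studied in [ÇHS02]. What we add is the observation that the diffusion rules have this form, and a direct argument in which one coercive quadratic program replaces the general theory.

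*Flows and Resolvents.* Our flow variables and their quadratic energy appear in the work of Fujii, Soma and Yoshida on Laplacian systems [FSY21, Section 3.2]. The implicit step is the resolvent of the Laplacian. Its behavior for small $\lambda$ is used in [IKTU21] to define a curvature for hypergraphs.

*Standard Arguments.* The contraction and continuation arguments of Section 3, and the gradient flow estimates of Sections 4.1 and 6, are classical [Bré73]. The least-norm description of the operator is stated for hypergraphs in [ACD+23]. Section 5 follows the eigenvector argument of [CLTZ16, CTWZ17] and the usual sweep argument [Chu97]. See [Yos17, LM18] for submodular generalizations of the Cheeger inequality.

**Paper Organization.** Section 2 states the rules and rewrites them in terms of flows. Section 3 reduces Theorem 1.1 to a local existence lemma, which is proved in Section 4. Sections 5 and 6 treat the applications.

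## 2 Diffusion Process on Directed Hypergraphs

Let $S_e(f)$ be the set of vertices maximizing $f$ in $\mathsf T_e$, and let $I_e(f)$ be the set minimizing $f$ in $\mathsf H_e$. These sets are disjoint when $\Delta_e(f)>0$. The following are the rules of [CTWZ17, Definition 2.4].

**Definition 2.1 (Rules of Diffusion Process).** A velocity $y\in\mathbb R^V$ *obeys the rules at $f$* if there are numbers $\varphi_u(e)$, the net rates at which $u$ receives measure through $e$, such that:

- **R(0)** $\omega_uy_u=\sum_e\varphi_u(e)$ for $u\in N$, and $y_u=0$ for $u\in T$.
- **R(1)** If $\Delta_e(f)\le0$, then $\varphi_u(e)=0$ for all $u$. Otherwise, $\varphi_u(e)$ can be negative only for $u\in S_e(f)$, and positive only for $u\in I_e(f)$.
- **R(2)** If $\Delta_e(f)>0$, then $-\sum_{u\in S_e(f)}\varphi_u(e)=\sum_{v\in I_e(f)}\varphi_v(e)=w_e\Delta_e(f)$.

**Definition 2.2 (Trajectory).** A *trajectory* is a continuous curve $f:[0,\tau)\to\mathbb R^V$, where $0<\tau\le\infty$, whose right derivative exists at every time $t$ and obeys the rules at $f(t)$.

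Throughout, $\frac{d}{dt}$ denotes the right derivative. Two-sided derivatives can fail to exist, as the example in Section 4 shows. We use the calculus fact that a continuous function with non-positive right derivative everywhere is non-increasing. In particular, $f_T$ is constant along a trajectory.

**Flows.** Edges of weight zero move no measure, so we delete them. We assume that some edge remains, since otherwise the process is constant.

An *arc* of $e$ is a triple $a=(e,u,v)$ with $u\in\mathsf T_e$ and $v\in\mathsf H_e$. A *flow* is a real vector $p$ indexed by all arcs, and $p(e)$ denotes its sum over the arcs of $e$. Define matrices $B$ and $R$ by
$$(Bf)_{(e,u,v)}:=f_u-f_v,\qquad (Rp)_{(e,u,v)}:=p(e)/w_e.$$
Then $R$ is symmetric, and $(B^\top p)_u$ is the net outflow from $u$.

Let $K$ be the diagonal matrix with entries $1/\omega_u$ on $N$ and $0$ on $T$, and put $G:=KB^\top$. Note that
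$$\langle Gp,h\rangle_\omega=p^\top Bh\qquad\text{whenever }h_T=0.\tag{2.1}$$

A flow $p$ is *valid for $f$* if, with the *slack* $s:=Rp-Bf$, we have
$$p_a\ge0,\qquad s_a\ge0,\qquad p_as_a=0\qquad\text{for every arc }a.\tag{2.2}$$

**Lemma 2.3 (Rules in Terms of Flows).** *A velocity obeys the rules at $f$ if and only if it equals $-Gp$ for some flow $p$ that is valid for $f$.*

*Proof.* We first check that (2.2) is equivalent to
$$p\ge0,\qquad p(e)=w_e[\Delta_e(f)]^+,\qquad p_{(e,u,v)}>0\ \Rightarrow\ f_u-f_v=\Delta_e(f).\tag{2.3}$$
Clearly (2.3) implies (2.2). Conversely, $p,s\ge0$ give $p(e)/w_e\ge[\Delta_e(f)]^+$, which is an equality if $p(e)=0$. If $p_{(e,u,v)}>0$, then $p(e)/w_e=f_u-f_v\le\Delta_e(f)$, so equality holds again and $f_u-f_v=\Delta_e(f)$.

Condition (2.3) says that the arcs of $e$ carry a total of $w_e[\Delta_e(f)]^+$ from $S_e(f)$ to $I_e(f)$. Hence the net inflows $\varphi_u(e)$ along these arcs satisfy R(1) and R(2).

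Every $\varphi$ satisfying R(1) and R(2) arises in this way. Indeed, take
$$p_{(e,u,v)}=\frac{-\varphi_u(e)\,\varphi_v(e)}{w_e\Delta_e(f)}$$
when $\Delta_e(f)>0$ and $(u,v)\in S_e(f)\times I_e(f)$, and zero otherwise. Finally, R(0) reads $y=-Gp$. ∎

**Lemma 2.4 (Valid Flows Give Subgradients).** *If $p$ is valid for $f$, then $p^\top Bf=2\mathsf Q(f)$, and*
$$\langle Gp,g-f\rangle_\omega\le\mathsf Q(g)-\mathsf Q(f)\qquad\text{whenever }g_T=f_T.$$

*Proof.* By (2.3),
$$p^\top Bg\le\sum_ew_e[\Delta_e(f)]^+[\Delta_e(g)]^+\le\mathsf Q(f)+\mathsf Q(g),$$
with equality throughout when $g=f$. Subtract the case $g=f$ and use (2.1). ∎

## 3 Existence of Diffusion Process

This section derives Theorem 1.1 from the following lemma, which is proved in Section 4.

**Lemma 3.1 (Local Existence).** *For every $f^{(0)}\in\mathbb R^V$, some trajectory on an interval $[0,\epsilon)$ starts at $f^{(0)}$ and is given by a convergent power series in $t$.*

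**Proof Strategy.** We show that two trajectories never move apart. This gives uniqueness. Applied to a trajectory and its own time shift, it also shows that a trajectory can always be continued.

**Lemma 3.2 (Contraction).** *If $f$ and $g$ are trajectories on $[0,\tau)$ with $f_T=g_T$, then $\|f(t)-g(t)\|_\omega$ is non-increasing.*

*Proof.* At any time, the velocities are $-Gp$ and $-Gq$ with $p$ valid for $f$ and $q$ valid for $g$. By Lemma 2.4,
$$\frac{d}{dt}\,\frac12\|f-g\|_\omega^2=\langle Gp,g-f\rangle_\omega+\langle Gq,f-g\rangle_\omega\le0.\qquad∎$$

**Proof of Theorem 1.1.** By Lemma 3.2, any two trajectories from $f^{(0)}$ agree wherever both are defined. By Lemma 3.1 there is at least one. Their union is therefore a longest trajectory $f:[0,\tau)\to\mathbb R^V$.

Suppose that $\tau<\infty$. Applying Lemma 3.2 to $f$ and $f(\cdot+h)$ gives
$$\|f(t+h)-f(t)\|_\omega\le\|f(h)-f(0)\|_\omega\qquad(0\le t<t+h<\tau).$$
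The right side tends to $0$ with $h$, so by Cauchy's criterion $f(t)$ has a limit as $t\uparrow\tau$. Appending the trajectory that Lemma 3.1 provides from this limit gives a longer trajectory, a contradiction. This proves part 1.

Define $-\mathsf L_\omega f^{(0)}$ to be the initial velocity, restricted to $N$, of the trajectory from $f^{(0)}$. By part 1, no other value is possible. For any trajectory $f$ and time $t_0$, the curve $f(t_0+\cdot)$ is a trajectory from $f(t_0)$. Hence $\frac{df_N}{dt}(t_0)=-\mathsf L_\omega f(t_0)$, which proves part 2. The same curve initially coincides with the power series that Lemma 3.1 provides from $f(t_0)$, which proves part 3. ∎

## 4 Generating All Derivatives via One Implicit Step

In this section we prove Lemma 3.1. Fix $f^{(0)}$, and put
$$b:=Bf^{(0)},\qquad M_\lambda:=R+\lambda BKB^\top,\qquad w_{\max}:=\max_ew_e.$$
Write $|\cdot|$ for the Euclidean norm, and $M_\lambda[J]$ for the principal submatrix on a set $J$ of arcs.

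**Lemma 4.1 (Implicit Step).** *For every $\lambda>0$ there is a flow $p$, with support $J$, such that:*

- *(a) $p$ is valid for $f^{(0)}-\lambda Gp$;*
- *(b) $|p|\le2w_{\max}|b|$;*
- *(c) $M_\lambda[J]$ is invertible and $p_J=M_\lambda[J]^{-1}b_J$ (this is vacuous if $J=\emptyset$).*

*Proof.* We minimize $\Phi(p):=\frac12p^\top M_\lambda p-b^\top p$ over $p\ge0$. For such $p$,
$$p^\top M_\lambda p\ge\sum_e\frac{p(e)^2}{w_e}\ge\frac{|p|^2}{w_{\max}}.$$
Thus $\Phi(p)>0=\Phi(0)$ whenever (b) fails. So the minimum is attained, and all minimizers satisfy (b). Choose a minimizer $p$ whose support $J$ is smallest.

At a minimizer, the gradient
$$M_\lambda p-b=Rp-B\big(f^{(0)}-\lambda Gp\big)$$
is non-negative and vanishes on the support. This is (a), and it also gives $M_\lambda[J]\,p_J=b_J$.

Suppose that $M_\lambda[J]\,z_J=0$ for some $z\ne0$ supported in $J$. We may assume that $z$ has a negative entry. Both $z^\top(M_\lambda p-b)$ and $z^\top M_\lambda z$ vanish, so $\Phi(p+\theta z)$ does not depend on $\theta$. Increasing $\theta$ from $0$ until a coordinate in $J$ reaches zero gives a minimizer with smaller support. This contradiction proves (c). ∎

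**Proof of Lemma 3.1.**

*Expanding in $\lambda$.* Apply Lemma 4.1 with $\lambda=1,\frac12,\frac13,\dots$. The same support $J$ occurs for an infinite set $\Lambda$ of these values. For this $J$, define
$$\hat p_J(\lambda):=M_\lambda[J]^{-1}b_J,\qquad \hat p_a(\lambda):=0\quad(a\notin J),$$
$$\hat f(\lambda):=f^{(0)}-\lambda G\hat p(\lambda),\qquad \hat s(\lambda):=R\hat p(\lambda)-B\hat f(\lambda)=M_\lambda\hat p(\lambda)-b.$$

The polynomial $\det M_\lambda[J]$ is non-zero on $\Lambda$. By Cramer's rule, the coordinates of $\hat p$ are therefore rational functions of $\lambda$. They are bounded on $\Lambda$ by (b) and (c), so they have no pole at $0$.

Hence $\hat p$, $\hat f$ and $\hat s$ have convergent power series near $0$. Call their coefficients $p^{(k)}$, $f^{(k)}$ and $s^{(k)}$. The constant term of $\hat f$ is indeed the given $f^{(0)}$, and for $k\ge0$,
$$f^{(k+1)}=-Gp^{(k)},\qquad s^{(k)}=Rp^{(k)}-Bf^{(k)}.\tag{4.1}$$

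*Passing to $t$.* Define
$$p(t):=\sum_{k\ge0}p^{(k)}\frac{t^k}{k!},\qquad f(t):=\sum_{k\ge0}f^{(k)}\frac{t^k}{k!},\qquad s(t):=\sum_{k\ge0}s^{(k)}\frac{t^k}{k!}.$$
These series converge for all $t$, because $p^{(k)}$, $f^{(k)}$ and $s^{(k)}$ grow at most geometrically. By (4.1),
$$\frac{df}{dt}=-Gp(t),\qquad s(t)=Rp(t)-Bf(t).$$
By Lemma 2.3, it remains to check (2.2) for small $t\ge0$.

*Checking signs.* By construction, $\hat p_a\equiv0$ for $a\notin J$ and $\hat s_a\equiv0$ for $a\in J$. Hence $p_a(t)s_a(t)=0$ for all $a$ and $t$.

By (a), each coordinate of $\hat p$ and $\hat s$ is non-negative on $\Lambda$, which accumulates at $0$. So its series either is zero or has a positive first non-zero coefficient. Dividing the $k$-th coefficient by $k!$ preserves this property. Since there are finitely many arcs, $p(t)\ge0$ and $s(t)\ge0$ on some interval $[0,\epsilon)$. ∎

This completes the proof of Theorem 1.1.

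**Example.** Take unit weights and one edge with tail $\{u,v\}$, whose head is a stationary vertex of density $0$. From $(f_u,f_v)=(1,1)$, the implicit step gives
$$\hat f_u=\hat f_v=\frac1{1+\lambda/2}=\sum_k\left(-\tfrac12\right)^k\lambda^k,$$
so $f_u(t)=f_v(t)=e^{-t/2}$. From $(2,1)$, the trajectory is $(2e^{-t},1)$ until it reaches $(1,1)$ at time $\ln2$, where it has a corner.

### 4.1 Properties of Diffusion Operator

The first two properties below are used in the applications. The third describes $\mathsf L_\omega f$ without reference to time, as the solution of a convex quadratic program.

**Lemma 4.2 (Properties of Diffusion Operator).**

1. *If $g_T=f_T$, then $\langle\mathsf L_\omega f,g-f\rangle_\omega\le\mathsf Q(g)-\mathsf Q(f)$. If $V=N$, then also $\langle\mathsf L_\omega f,f\rangle_\omega=2\mathsf Q(f)$ and $\mathsf L_\omega f\perp_\omega\vec1$.*
2. *Along a trajectory, $\frac{d}{dt}\mathsf Q(f)=-\|\mathsf L_\omega f\|_\omega^2$.*
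3. *Among the velocities obeying the rules at $f$, the velocity of the trajectory is the unique one of least norm $\|\cdot\|_\omega$.*

*Proof.* We have $\mathsf L_\omega f=(Gp)_N$ for some $p$ valid for $f$. So part 1 follows from Lemma 2.4, (2.1) and $B\vec1=0$.

Let $f(h)$ be the trajectory from $f$. Applying part 1 at $f$ and at $f(h)$ gives
$$\langle\mathsf L_\omega f,\,f(h)-f\rangle_\omega\le\mathsf Q(f(h))-\mathsf Q(f)\le\langle\mathsf L_\omega f(h),\,f(h)-f\rangle_\omega.$$
By Theorem 1.1(3), $\mathsf L_\omega f(h)\to\mathsf L_\omega f$ as $h\downarrow0$. Dividing by $h$ and taking this limit proves part 2.

By Lemma 2.4, the left inequality also holds with $Gq$ in place of $\mathsf L_\omega f$, for any $q$ valid for $f$. In the limit it gives $\langle Gq,\mathsf L_\omega f\rangle_\omega\ge\|\mathsf L_\omega f\|_\omega^2$. Therefore
$$\|Gq\|_\omega^2\ge\|\mathsf L_\omega f\|_\omega^2+\|(Gq)_N-\mathsf L_\omega f\|_\omega^2,$$
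which proves part 3. ∎

## 5 Spectral Analysis of Directed Hyperedge Expansion

Here $V=N$ and the vertex weights are the weighted degrees. The minimum defining $\gamma_2$ is attained, by homogeneity and compactness.

**Proof of Theorem 1.2.** Let $f$ be any minimizer.

*Eigenvector.* By Lemma 4.2(1), the trajectory $f(t)$ from $f$ stays orthogonal to $\vec1$. So $\mathsf Q(f(t))-\frac{\gamma_2}2\|f(t)\|_\omega^2$ is non-negative, and it vanishes at $t=0$. Its right derivative there is thus non-negative:
$$0\le-\|\mathsf L_\omega f\|_\omega^2+\gamma_2\langle\mathsf L_\omega f,f\rangle_\omega=-\|\mathsf L_\omega f-\gamma_2f\|_\omega^2.$$
The equality uses $\langle\mathsf L_\omega f,f\rangle_\omega=2\mathsf Q(f)=\gamma_2\|f\|_\omega^2$. Hence $\mathsf L_\omega f=\gamma_2f$.

*Lower bound.* Suppose $0<\omega(S)\le\omega(V)/2$. Let $g:=\chi_S-\frac{\omega(S)}{\omega(V)}\vec1$, where $\chi_S$ is the indicator vector of $S$. Then $g\perp_\omega\vec1$, $\|g\|_\omega^2\ge\omega(S)/2$ and $2\mathsf Q(\pm g)=w(\partial^\pm(S))$. Hence $\gamma_2\le2\phi_H$.

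*Upper bound.* Subtract a weighted median from $f$ to obtain $g$ such that $\{u:g_u>0\}$ and $\{u:g_u<0\}$ each have weight at most $\omega(V)/2$. Then $\mathsf Q(g)=\mathsf Q(f)$, and $\|g\|_\omega\ge\|f\|_\omega$ because $f\perp_\omega\vec1$. So $2\mathsf Q(g)\le\gamma_2\|g\|_\omega^2$.

Put $h_u:=g_u|g_u|$ and $U_r:=\{u:h_u>r\}$. By the choice of $g$, the weight $w(\partial^+(U_r))$ is at least $\phi_H\,\omega(U_r)$ for $r>0$, and at least $\phi_H\,\omega(V\setminus U_r)$ for $r<0$. Integrating over $r$ gives
$$\phi_H\|g\|_\omega^2\le\int_{\mathbb R}w(\partial^+(U_r))\,dr=\sum_ew_e[\Delta_e(h)]^+.$$

For $x>y$ we have $x|x|-y|y|\le(x-y)(|x|+|y|)\le(x-y)\sqrt{2(x^2+y^2)}$. When $\Delta_e(g)>0$, it is attained at two distinct vertices. Hence
$$[\Delta_e(h)]^+\le[\Delta_e(g)]^+\Big(2\sum_{u\in\mathsf T_e\cup\mathsf H_e}g_u^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality now gives
$$\phi_H\|g\|_\omega^2\le\sqrt{2\mathsf Q(g)}\cdot\sqrt2\,\|g\|_\omega\le\sqrt{2\gamma_2}\,\|g\|_\omega^2.\qquad∎$$

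## 6 Subgradient of Quadratic Form

Here $f_T$ is fixed and the non-stationary vertices have unit weight, so $\langle\cdot,\cdot\rangle_\omega$ is the standard inner product on $\mathbb R^N$.

**Proof of Theorem 1.3.** By Lemma 4.2, $\mathsf L_\omega f$ is a subgradient and $\mathsf Q$ is non-increasing along a trajectory.

A minimizer $f^*$ with $f_T^*=f_T$ exists. If $T=\emptyset$, take $f^*=0$. Otherwise, truncating all coordinates to $[\min f_T,\max f_T]$ does not increase $\mathsf Q$, so compactness applies.

For $0\le r\le t$, Lemma 4.2 gives
$$\frac{d}{dr}\,\frac12\|f(r)-f^*\|_\omega^2=\langle\mathsf L_\omega f(r),f^*-f(r)\rangle_\omega\le\mathsf Q(f^*)-\mathsf Q(f(r))\le\mathsf Q(f^*)-\mathsf Q(f(t)).$$
So $\frac12\|f(r)-f^*\|_\omega^2+r\big(\mathsf Q(f(t))-\mathsf Q(f^*)\big)$ is non-increasing for $r\in[0,t]$. Comparing the endpoints yields
$$0\le\mathsf Q(f(t))-\mathsf Q(f^*)\le\frac{\|f(0)-f^*\|_\omega^2}{2t},$$
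which tends to $0$ as $t\to\infty$. ∎
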